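# THE ONE-ARMED BANDIT WITH A RESPONSE DELAY: EXPONENTIAL COMPLEXITY AND POLYNOMIAL APPROXIMATION

Claude

*Autonomous unpublished manuscript*

This article determines how hard it is to compute the index of a discounted, finite-state Markov bandit arm whose responses arrive after a constant delay $\ell$, starting with no pulls pending. For every fixed rational discount factor, and with $\ell$ written in unary, comparing the index with $1/2$ is EXPTIME-complete. Time exponential in $\ell$ is necessary, without any unproved complexity assumption. This holds even for an arm with $O(\ell)$ states whose expected reward is a martingale. For rewards in $[0,1]$, however, the same index can be computed to any fixed additive accuracy $\varepsilon$ in polynomial time. When the discount factor is part of the input, the dependence on $1/\varepsilon$ cannot be polynomial unless P = PSPACE. For independent arms and $N\ge2$ pulls per period, we also construct a policy whose loss per pull is at most $\varepsilon+O(\sqrt{\log N/N})$, uniformly in the delay, the discount factor, and the number of arms.

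## 1. INTRODUCTION

### 1.1. Motivation

An index policy replaces one large allocation problem by many small ones. Each project (arm) is compared with an alternative that pays a known reward, and the reward that makes the two equally attractive becomes the priority of the project. With immediate responses, this comparison is an optimal stopping problem (Gittins [10]), and the indexes of an $n$-state arm are found in $O(n^3)$ operations (Niño-Mora [16]).

In many applications, further pulls must be made before the earlier ones have been answered.

- **Clinical Trials** (Eick [8]). Patients are enrolled while their predecessors are still under observation.
- **Retail Assortment** (Caro and Gallien [3]). Orders are placed while earlier orders are still in production.
- **Online Advertising** (Guha, Munagala, and Pál [13]). Impressions are allocated long before conversions are reported.

With a delay of $\ell$ periods, the state of an arm includes its *pipeline*, the record of which of the last $\ell$ periods contained a pull. There are $2^\ell$ pipelines. Caro and Yoo [4] developed the index approach for this model. They observed that the stopping representation is lost, and they tabulated indexes by value iteration for $\ell\le5$. Where tables are too costly, they recommended closed-form substitutes that only count the pending pulls.

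This raises the question of whether the factor $2^\ell$ belongs to the problem or to the method. There are good reasons to suspect the method. The decision maker cannot steer an arm, since it passes through the same states in the same order whatever the timing of the pulls. Moreover, in inventory control with backlogging, a pipeline of orders reduces exactly to a single number.

We show that the exponential cost is unavoidable for exact computation and disappears at any fixed accuracy. Our results concern finite Markov arms with rewards in $[0,1]$, a constant delay, and an initially empty pipeline.

1. For every fixed rational discount factor, deciding whether the index is at least $1/2$ is EXPTIME-complete, and it requires time exponential in $\ell$ (Theorem 1). This holds even when all pulls have the same unknown mean reward.
2. When the discount factor is part of the input, approximating the index to inverse-polynomial accuracy is PSPACE-hard (Theorem 2).
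3. The index can be approximated within $\varepsilon$ in time $(\ell+1)^{O(1/\varepsilon)}$ times a polynomial in the input size (Theorem 3).
4. With $N\ge2$ pulls per period, a policy that loses at most $\varepsilon+O(\sqrt{\log N/N})$ per pull can be computed, for fixed $\varepsilon$, in time polynomial in the input size and the effective horizon (Theorem 4).

Section 2 sets out the model. Section 3 proves the lower bounds, Section 4 gives the approximations, and Section 5 lists what remains open.

### 1.2. Literature Review

Eick [8] showed that a one-armed bandit with delayed responses is no longer a stopping problem. In his lifetime model he proved that an index exists when no response is pending or when the discount factor is below $1/2$ [9]. Proposition 1 records the corresponding facts for constant delays.

Caro and Yoo [4] state that arms with constant delay always satisfy the indexability criterion of Whittle [21]. We do not use that statement, because we could not justify one step of its proof. In their Proposition 2, the system that pulls later copies a decision $u_\ell^*$ that may depend on a response it has not yet received. None of our results depends on how this point is resolved.

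Papadimitriou and Tsitsiklis [17] proved that restless bandits are PSPACE-hard, a difficulty that comes from having many arms. Walsh, Nouri, Li, and Littman [19] proved NP-hardness for general Markov decision processes with a constant delay, and Derman, Dalal, and Mannor [7] bounded the complexity of policy iteration on the augmented state space. In those models the actions select the transitions. We know of no earlier lower bound for a single delayed arm. Replacing the adversary in a game by coin tosses is a standard device (see Littman [14]). The new steps here are to compute with the timing of pulls alone and to enforce the computation through martingale rewards.

Guha, Munagala, and Pál [13] also identified the exponential single-arm state space as an obstacle. For Bayesian arms with horizon $T$ and delays $o(T/\log T)$, they obtained a constant-factor approximation. The factor was improved by Guha and Munagala [12], and Guha [11] obtains a factor tending to 2 when $\ell\log\ell=o(T)$. We borrow from [13] the ideas of grouping pulls into blocks and of pulling early while storing the responses. Their guarantees are multiplicative and cover one pull per period. Ours are additive, place no restriction on the delay, and, for the index, reach any prescribed accuracy.

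Asymptotic optimality with many arms goes back to Whittle [21] and Weber and Weiss [20]. Like Brown and Smith [2] and Zhang and Frazier [22], we use a relaxation with time-dependent constraints. The features of Theorem 4 are a bound free of the horizon and a running time polynomial in the delay.

## 2. PROBLEM DESCRIPTION

### 2.1. Model Basics

An arm is a Markov chain $X_0,X_1,\ldots$ on a finite set $\mathcal X$, with a given initial state, transition matrix $P$, and reward function $R:\mathcal X\to[0,1]$. Pulls are numbered from 0. Pull $n$ earns $R(X_n)$, and its response is $X_{n+1}$. The discount factor is $\delta\in(0,1)$ and the delay is $\ell\ge1$. We write

$$H=\frac1{1-\delta},\qquad L=\ell+1 .$$

In period $t=0,1,\ldots$ the decision is $u_t=1$ (pull) or $u_t=0$ (idle). Let $T_n$ be the period of pull $n$, with $T_n=\infty$ if it is never made. Define the *counter* and the *pointer* by

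$$C_t=\sum_{0\le s<t}u_s,\qquad M_t=C_{t-\ell}.$$

The decision $u_t$ may depend on earlier decisions and on $X_0,\ldots,X_{M_t}$. Thus the response to pull $n$ can be used from period $T_n+L$ on. The problem is a Markov decision process on the $|\mathcal X|2^\ell$ augmented states $(X_{M_t},u_{t-\ell},\ldots,u_{t-1})$.

This is the infinite-horizon model of [4]. There, rewards and subsidies are paid $\ell$ periods after the decision, which multiplies them by $\delta^\ell$ and changes neither policies nor indexes.

We call the arm a *learning arm* if $R(x)=\sum_yP(x,y)R(y)$ for all $x$. Then $R(X_n)=E[\mu\mid X_0,\ldots,X_n]$, where $\mu=\lim_nR(X_n)$. All pulls have the same unknown mean $\mu$, and the state describes what is known about it.

In computational statements, $\ell$ is written in unary and all other data are rational numbers written in binary. The input size is denoted by $I$.

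### 2.2. The Index of an Arm with an Empty Pipeline

The reward and the work of a policy are

$$A=E\sum_n\delta^{T_n}R(X_n),\qquad W=E\sum_n\delta^{T_n}.$$

If each idle period earns a subsidy $\lambda$, the objective is $A-\lambda W$ plus a constant. Let $Q(\lambda)$ be the maximum of $A-\lambda W$ over policies with $u_0=1$.

**PROPOSITION 1:** *The function $Q$ is strictly decreasing and $H$-Lipschitz, with a unique zero $\nu$. Pulling in period 0 is optimal if and only if $\lambda\le\nu$, and idling is optimal if and only if $\lambda\ge\nu$. Moreover, $\nu$ is the maximum of $A/W$ over policies with $W>0$. If $\delta<1/2$, the arm is indexable on the whole augmented state space.*

**PROOF:** The first assertion holds because $1\le W\le H$ when $u_0=1$. Idling with an empty pipeline leaves the state unchanged, so the optimal value satisfies $V=\max\{Q,\delta V\}$. Hence $V=Q^+$, and the advantage of pulling, $Q-\delta Q^+$, has the sign of $Q$. At $\lambda=\nu$ we have $V=Q=0$, which gives the ratio formula.

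In every augmented state, the optimal value is nonincreasing and $H$-Lipschitz in $\lambda$. The advantage of pulling therefore has slope at most $-1+\delta H$, which is negative when $\delta<1/2$. ■

We call $\nu$ the *index*. It is the marginal productivity index of [4] at the initial state. To ask whether $\nu\ge1/2$ is to ask whether, given this arm and a known arm paying $1/2$, it is optimal to begin with the former.

## 3. STRUCTURAL RESULTS

We show that the pipeline of one learning arm can serve as the memory of a computer. First we write a computation as a sequence in which each letter is constrained by two earlier letters. Then we encode the letters in the starting times of runs of pulls, so that the constraints become two rules on when to idle. Finally, we build an arm for which obeying these rules is optimal.

### 3.1. A Computation as a Sequence of Letters

Fix a one-tape Turing machine with deterministic, existential, random, accepting, and rejecting states. An existential or random step selects one of two successor states and changes nothing else. A player makes the existential choices, and fair coins make the random ones.

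Fix an input on which every branch halts within $m$ steps and uses at most $q-1$ cells, where $q\ge4$ and $q\equiv1\pmod3$. Let $p_{\rm acc}$ be the largest acceptance probability that the player can achieve. If random states are read as universal states, the resulting alternating machine accepts exactly when $p_{\rm acc}=1$.

A configuration is a word of length $q+1$ over a fixed alphabet $\Gamma$. Both end symbols are a marker $\#$ that is never scanned, and the scanned symbol carries the machine's state. Let $\omega=(\omega_0,\omega_1,\ldots)$ be independent fair bits, one for each step.

Let $\rho_{\omega_r}(a,b,c)\subseteq\Gamma$ be the set of symbols that may replace $b$, with neighbors $a$ and $c$, in step $r$. We let an accepting configuration repeat forever, and we make the set empty when $b$ carries a rejecting state. The set has more than one element only when $b$ carries an existential state.

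Our letters form the set $\Sigma=\Gamma^2\cup\Gamma^4$, and we say that $(a,b,c,d)$ *displays* $d$. Divide the integers $i\ge0$ into alternating long and short rows:

- Cell $c$ of long row $r$ is $i=r(2q+1)+c$, for $0\le c\le q$.
- Cell $c$ of short row $r$ is $i=r(2q+1)+q+1+c$, for $0\le c<q$.

Choose $y_0,\ldots,y_q$ to display the initial configuration. For $i>q$, call $i-q-1$ and $i-q$ the left and right *parents* of $i$. Short cell $c$ has as parents cells $c$ and $c+1$ of the preceding long row. An interior long cell $c$ has as parents cells $c-1$ and $c$ of the preceding short row. We impose conditions

$$(y_{i-q-1},y_i)\in E_i^-,\qquad (y_{i-q},y_i)\in E_i^+, \tag{1}$$

where the relations $E_i^\pm\subseteq\Sigma^2$ express the following requirements.

- A short cell holds a pair $(a,b)$. Its left parent displays $a$ and its right parent displays $b$.
- An interior cell of long row $r+1$ holds $(a,b,c,d)$ with $d\in\rho_{\omega_r}(a,b,c)$. Its left parent holds $(a,b)$ and its right parent holds $(b,c)$.
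- An end cell of a long row holds $(\#,\#,\#,\#)$, whatever its parents hold.

As long as (1) holds, the long rows display a computation driven by $\omega$. Conversely, every computation can be displayed in this way. It can be continued forever if it accepts, whereas no long row can follow a rejecting configuration.

### 3.2. Storing the Sequence in the Pipeline

Number the letters $0,\ldots,\kappa-1$ and set

$$G=\kappa^3,\qquad \langle y\rangle_i=y\,\kappa^{\,i\bmod3}\in[0,G-1],\qquad D=54G,\qquad \ell=27G(2q+1).$$

We refer to pull numbers as *positions*. Put

$$f_i=iD+\langle y_i\rangle_i\quad(0\le i\le q),\qquad f_i=qD+50G(i-q)\quad(i>q),$$

and call position $f_i+x$ *offset $x$ of block $i$*. The pulls numbered below $f_{q+1}$ form the *initial run*. For $i>q$, block $i$ consists of the $50G$ pulls at offsets $0,\ldots,50G-1$.

Each position $n$ has a label $e(n)\in\{0,1,*\}$. In every block $i\ge0$, the offsets from $21G$ to $29G$ have label $*$, and the offsets $13G$ and $37G$ have label 0. The one exception is offset $13G$ of block 0, which has label 1. All other positions have label 1.

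The set $\mathcal P$ of *pause positions* consists of the following offsets of each block $i>q$:

$$\begin{aligned}
&0;\\
&10G+1+\langle a\rangle_{i-q-1}-\langle b\rangle_i, &&(a,b)\in E_i^- &&\text{(first window)};\\
&40G+\langle a\rangle_{i-q}-\langle b\rangle_i, &&(a,b)\in E_i^+ &&\text{(second window)}.
\end{aligned}$$

The first window lies in $(9G,11G]$ and the second in $(39G,41G)$. We subject a schedule $(u_t)$ to two rules.

**Rule 1.** If $e(M_t)\ne *$, then $u_t=e(M_t)$.

**Rule 2.** If $C_t\notin\mathcal P$, then $u_t=1$.

The labels $*$ allow some freedom in when a block starts, and this choice encodes a letter. Each parent then forces one idle period in the block. Rule 2 checks where that period falls, and in doing so compares two starting times.

Rule 2 forces $T_n=n$ throughout the initial run. This also obeys Rule 1, because the pointer stays below $f_{q+1}-\ell=23G$.

Write $h_i=\langle y_i\rangle_i$. We call block $i>q$ *regular with letter $y_i$* if its first pull occurs in period $iD+h_i-1$ and it is interrupted by exactly two idle periods, one with the counter in each window. Its last pull then occurs in period $iD+h_i+50G$, and

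$$T_{f_i+x}=iD+h_i+x\qquad(11G\le x\le39G). \tag{2}$$

Equation (2) also holds for $i\le q$. For $11G<x\le39G$, the pointer is therefore at offset $x$ of block $i$ in exactly one period, namely $iD+h_i+x+\ell$.

**PROPOSITION 2:** *Let $i>q$. Suppose that the initial run was made without idling and that blocks $q+1,\ldots,i-1$ are regular.*

*(i) If no rule is broken before period $(i+1)D$, then block $i$ is regular with a letter that satisfies (1).*

*(ii) Let $y_i$ satisfy (1). Start block $i$ in period $iD+h_i-1$, and interrupt it exactly when $e(M_t)=0$. Then block $i$ is regular, and no rule is broken while the counter is in this block.*

*(iii) During the pulls of a regular block $i$, we have $f_{i-q-1}+25G\le M_t<f_{i-q}+25G$.*

**PROOF:** Let $p=i-q-1$ and $p'=i-q$. For $11G<x\le39G$, the pointer is at offset $x$ of block $p$ in period $iD-27G+h_p+x$. It is at offset $x$ of block $p'$ in period $iD+27G+h_{p'}+x$.

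Let $\tau$ be the first period with $C_\tau=f_i$. In that period the pointer is in block $p$. Its offset is $23G-h_0$ if $i=q+1$, and $23G+1+h_{i-1}-h_p$ otherwise. In both cases it lies in $(22G,24G]$. Define

$$t_1=iD+2G+h_p,\qquad t_2=iD+10G+h_p,\qquad t_3=iD+40G+h_{p'}.$$

Then $t_1-7G<\tau\le t_1-5G$, and the pointer reads the following labels.

| Periods | Label |
|---|---|
| $\tau\le t\le t_1$ | $*$ |
| $t=t_2$ and $t=t_3$ | 0 |
| all other $t$ with $t_1<t<t_3+8G$ | 1 |
| $t_3+8G\le t\le t_3+16G$ | $*$ |

(i) By Rule 1, the block starts in some period $s\in[\tau,t_1+1]$. Write $s=iD+h-1$. Through period $t_1$ the counter's offset is at most $7G$, so Rule 2 forbids an interruption. After that, Rule 1 forbids one until $t_2$.

In period $t_2$ the schedule must idle. The counter's offset is then

$$t_2-s=10G+1+h_p-h\in[8G-1,15G).$$

By Rule 2 this offset belongs to the first window. Hence

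$$h_p-h=\langle a\rangle_p-\langle b\rangle_i\quad\text{for some }(a,b)\in E_i^-, \tag{3}$$

and in particular $|h-h_p|<G$.

The next idle period is $t_3$, when the counter's offset is $t_3-s-1=40G+h_{p'}-h\in(38G,42G)$. This offset must belong to the second window, so

$$h_{p'}-h=\langle a'\rangle_{p'}-\langle b'\rangle_i\quad\text{for some }(a',b')\in E_i^+. \tag{4}$$

Subtracting (4) from (3) gives

$$(y_p-a)\kappa^{\,p\bmod3}+(b-b')\kappa^{\,i\bmod3}+(a'-y_{p'})\kappa^{\,p'\bmod3}=0 .$$

The three exponents are distinct because $q\equiv1\pmod3$. Each coefficient is an integer of absolute value less than $\kappa$, so all three vanish. Thus $h=\langle b\rangle_i$, and $y_i=b$ satisfies (1).

After $t_3$, Rule 1 forces $8G-1$ pulls, which carry the counter past the second window. Rule 2 forces the rest of the block, which ends before period $(i+1)D$.

(ii) The starting period lies in $[\tau,t_1]$, so the preceding wait takes place at offset 0 and under label $*$. The interruptions occur at $t_2$ and $t_3$, at the offsets computed in (i) with $h=h_i$. These are pause positions by (1). The block ends before $t_3+16G$.

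(iii) At the first pull, the pointer is at offset $27G-1+h_i-h_p\ge26G$ of block $p$. At the last pull, it is at offset $23G+h_i-h_{p'}<24G$ of block $p'$. ■

### 3.3. A Learning Arm That Enforces the Rules

The arm has an unknown mean $\mu\in\{0,\frac12,1\}$. Each pull reveals $\mu$ with probability $1-\sigma$ and is otherwise inconclusive. We take

$$\sigma=1-\frac{\delta^\ell}{96\ell H^2},\qquad \theta=\frac{(1-\sigma)\delta^L}{56H}.$$

Note that $\sigma\ge\delta$ and $\sigma^{4\ell}\ge1/2$.

**Coins.** Let $n_r=f_{r(2q+1)+q}$ be offset 0 of the last block of long row $r$. An inconclusive response to pull $n_r$ reveals $\omega_r$. A *live state* consists of a position $n$ and the most recently revealed coin, if any. The pause positions that depend on $\omega_r$ lie strictly between $n_r+1$ and $n_{r+1}$. The live state at position $n$ therefore determines whether $n$ and $n+1$ belong to $\mathcal P$.

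**Two step functions.** Put $\varphi(n)=0$ in the initial run and $\varphi(n)=f_i$ in block $i>q$. Put $\psi(n)=0$ for $n<f_0+25G$, and $\psi(n)=f_i$ for $f_{i-q-1}+25G\le n<f_{i-q}+25G$. Both functions are nondecreasing. Since $f_{q+1}\le2\ell$ and $f_i-f_{i-q-1}\le(q+1)D\le2\ell$, we have

$$n-2\ell\le\varphi(n)\le n,\qquad |\psi(n)-n|\le2\ell. \tag{5}$$

Proposition 2(iii), together with the bound on the pointer during the initial run, gives

$$\varphi(C_t)=\psi(M_t) \tag{6}$$

at every pull of the initial run and of an ensuing succession of regular blocks.

**Weights.** Let $z_0(n)$, $z_1(n)$, and $z_2(n)$ be the indicators of $e(n)=0$, $e(n)=1$, and $n\notin\mathcal P$, respectively. Define

$$\begin{aligned}
Z(n)&=\sigma^n\big(z_2(n)+\delta^\ell z_1(n)\big),\\
g(n)&=\sigma^n\big(z_1(n)-z_0(n)\big)-6H\sigma^{\psi(n)},\\
w(n)&=\sigma^nz_2(n)+\delta H\big(Z(n)-Z(n+1)\big)+6H\sigma^{\varphi(n)}-2H\,\mathbf 1\{n=0\}.
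\end{aligned}$$

The function $g$ does not depend on the coins. The two terms with coefficient $6H$ serve to make the transition probabilities nonnegative, and by (6) they cancel on schedules that obey the rules. From (5), the bound $0\le Z(n)\le2\sigma^n$, and the monotonicity of $\psi$, we obtain

$$2H\sigma^n\le w(n)\le15H\sigma^n,\qquad |g(n)|\le13H\sigma^n,\qquad g(n)-g(n+1)\le2\sigma^n. \tag{7}$$

**The arm.** Write $\bar R=2R-1$. There are three absorbing states, *good*, *neutral*, and *bad*, with $\bar R=1,0,-1$. For a live state at position $n$, set

$$\bar R_n=\theta\sigma^{-n}g(n),\qquad \beta_n=\frac{\theta\sigma^{-n}w(n)}{\delta^LH},\qquad \alpha_n=\beta_n-\theta\sigma^{-n}\big(g(n)-g(n+1)\big).$$

From this state the chain moves to good with probability $\beta_n$, to bad with probability $\alpha_n$, and to neutral with probability $1-\sigma-\alpha_n-\beta_n$. With probability $\sigma$ it moves to the live state at position $n+1$, drawing a fresh coin if $n$ is one of the $n_r$. It starts at position 0.

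For a deterministic policy, let $u(\omega)$ be the schedule that it follows when the coins are $\omega$ and every response is inconclusive. Let $t^*(\omega)\le\infty$ be the first period in which $u(\omega)$ breaks a rule.

**PROPOSITION 3:** *The construction gives a learning arm with $O(\ell)$ states, computable in time polynomial in $\ell$ and the length of $\delta$. Every deterministic policy with $u_0=1$ satisfies*

$$2A-W\le-\frac\theta2\,E\big[(\delta\sigma)^{t^*}\big]. \tag{8}$$

*If $t^*=\infty$ for all $\omega$, and the policy pulls forever after seeing good and stops after seeing bad, then $2A-W=0$.*

**PROOF:** *Step 1: The arm is well defined.* By (7), we have $\beta_n\ge2\theta$, $\alpha_n\ge0$, $|\bar R_n|\le13H\theta\le1$, and

$$\alpha_n+\beta_n\le30\theta\delta^{-L}+26H\theta\le1-\sigma .$$

The identity $\beta_n-\alpha_n+\sigma\bar R_{n+1}=\bar R_n$ shows that the arm is a learning arm.

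For $n\ge f_{q+2}$, consider a shift by $3(2q+1)$ blocks. It preserves the labels, the coin positions, the pause positions given the current coin, and the differences $\varphi(n)-n$ and $\psi(n)-n$. It therefore preserves $\bar R_n$, $\alpha_n$, and $\beta_n$. Identifying positions under this shift leaves $O(\ell)$ states. After cancellation of $\sigma^n$, all exponents in the data are $O(\ell)$, so the data have polynomial length.

*Step 2: Reduction to the schedule $u(\omega)$.* The martingale property gives

$$2A-W=E\sum_t\delta^tu_t\bar R(X_{M_t}).$$

Draw all the coins in advance and condition on them. From now on $u_t,C_t,M_t,T_n$ refer to $u(\omega)$. The policy follows this schedule until it sees an absorbing state.

The state at position $n$ is live with probability $\sigma^n$. The periods in which a live state is seen thus contribute $\sum_t\delta^tu_t\sigma^{M_t}\bar R_{M_t}$.

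With probability $\sigma^n\beta_n$, pull $n$ is the first conclusive pull and its response is good. This is seen in period $T_n+L$ and is worth at most $\delta^{T_n+L}H$. The other absorbing states are worth at most zero. Therefore

$$2A-W\le\theta\,E[\Pi],\qquad \Pi=\sum_t\delta^tu_t\big(g(M_t)+w(C_t)\big), \tag{9}$$

with equality if the policy pulls forever after good and stops after bad.

*Step 3: An identity.* Let $\Phi$ be the following weighted count of broken rules:

$$\Phi=\sum_t\delta^t\Big[\sigma^{M_t}\big(u_tz_0(M_t)+(1-u_t)z_1(M_t)\big)+\sigma^{C_t}(1-u_t)z_2(C_t)\Big].$$

Expand the products. Since $M_{t+\ell}=C_t$ and $z_1(0)=z_2(0)=1$, the terms without a factor $u_t$ sum to

$$(1-\delta^\ell)H+\sum_t\delta^tZ(C_t)=2H-\delta H\sum_t\delta^tu_t\big(Z(C_t)-Z(C_t+1)\big).$$

Here we used $Z(C_t)=Z(0)-\sum_{s<t}u_s\big(Z(C_s)-Z(C_s+1)\big)$ and $Z(0)=1+\delta^\ell$. Comparing with the definitions of $g$ and $w$, and using $T_0=0$, we find

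$$\Pi=\Xi-\Phi,\qquad \Xi=6H\sum_t\delta^tu_t\big(\sigma^{\varphi(C_t)}-\sigma^{\psi(M_t)}\big). \tag{10}$$

If no rule is ever broken, then $\Phi=0$, and $\Xi=0$ by Proposition 2(i) and (6). This proves the last assertion.

*Step 4: The first broken rule outweighs all later gains.* Suppose that $t^*<\infty$, and put $c=C_{t^*}$. All terms of $\Phi$ are nonnegative and $M_{t^*}\le c$, so $\Phi\ge\delta^{t^*}\sigma^c$.

By Proposition 2(i), every block $i>q$ with $(i+1)D\le t^*$ is regular. Every pull made before period $t^*-2D$ belongs to one of these blocks or to the initial run. As $2D\le\ell$, the terms of $\Xi$ with $t<t^*-\ell$ vanish by (6).

For $t\ge t^*-\ell$, (5) gives $\varphi(C_t)\ge c-3\ell$ and $\psi(M_t)-\varphi(C_t)\le4\ell$. Hence

$$\sigma^{\varphi(C_t)}-\sigma^{\psi(M_t)}\le2\sigma^c\cdot4\ell(1-\sigma).$$

Summing over these periods,

$$\Xi\le48\ell H^2(1-\sigma)\delta^{t^*-\ell}\sigma^c=\tfrac12\delta^{t^*}\sigma^c .$$

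Since $c\le t^*$, (10) yields $\Pi\le-\frac12(\delta\sigma)^{t^*}$. Together with (9), this proves (8). ■

### 3.4. Hardness of the Index

**PROPOSITION 4:** *Let $\bar t=2\ell(m+2)$. If $p_{\rm acc}=1$, then $\nu=1/2$. In general,*

$$\nu\le\frac12-\frac{\theta}{4H}(1-p_{\rm acc})(\delta\sigma)^{\bar t}. \tag{11}$$

**PROOF:** Take a deterministic policy attaining $Q(1/2)$. In the schedule $u(\omega)$, the times of the pulls numbered at most $n_r$ depend only on $\omega_0,\ldots,\omega_{r-1}$. These times determine the configuration, if any, displayed by long row $r$.

The policy thus defines a strategy for the machine's player: move to the configuration displayed by the next long row if it is a proper successor, and move arbitrarily otherwise. This strategy never uses the coin of a future step. The coins of nonrandom steps serve only as independent randomization. Its acceptance probability is therefore at most $p_{\rm acc}$.

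Suppose that $t^*\ge\bar t=(m+2)(2q+1)D$. By Proposition 2(i), condition (1) holds through long row $m+1$, so the computation accepts. Hence $\Pr(t^*<\bar t)\ge1-p_{\rm acc}$, and (8) gives

$$Q(1/2)\le-\frac\theta4(1-p_{\rm acc})(\delta\sigma)^{\bar t}.$$

Inequality (11) follows because $Q$ is decreasing and $H$-Lipschitz.

If $p_{\rm acc}=1$, follow a strategy that always accepts, and write its letters by Proposition 2(ii). This policy uses only available information. Indeed, when the counter reaches an interior block of long row $r+1$, the pointer is in that block's left parent, beyond position $n_r$, so $\omega_r$ is known. No rule is ever broken. Proposition 3 then gives $Q(1/2)=0$. ■

We can now state the main result.

**THEOREM 1:** *Fix any rational $\delta\in(0,1)$. Given a finite arm and a delay $\ell$ in unary, deciding whether $\nu\ge1/2$ is EXPTIME-complete. The problem can be solved in time $2^{O(\ell)}I^{O(1)}$. There is an absolute constant $c>0$ such that no deterministic algorithm solves it in time $2^{c\ell}I^{O(1)}$. Both lower bounds hold for learning arms with $O(\ell)$ states.*

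**PROOF:** Linear programming on the augmented states computes $Q(1/2)$ within the stated time.

Chandra, Kozen, and Stockmeyer [5] proved that, for $s(n)\ge\log n$, alternating space $O(s(n))$ equals deterministic time $2^{O(s(n))}$. Every language in EXPTIME therefore has an alternating machine with polynomial space. Adding a step counter makes all branches halt, and the machine can be put in the form of Section 3.1. Propositions 3 and 4 produce, in polynomial time, an arm with $\nu=1/2$ if the input is accepted and $\nu<1/2$ otherwise.

By the time hierarchy theorem (see [1]), some language is decidable in time $O(4^n)$ but not in time $O(2^n)$. It has an alternating machine with linear space. For that machine our construction has $\ell\le c_1n$, where $c_1$ does not depend on $\delta$. With $c=1/(2c_1)$, an algorithm as in the statement would decide the language in time $2^{n/2}n^{O(1)}$, a contradiction. ■

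For $\delta<1/2$, the hard arms are indexable by Proposition 1. Indexability therefore does not make the index tractable.

The gap in (11) can be extremely small. The next result shows that hardness persists at moderate precision.

**THEOREM 2:** *Let $\ell$ and the integers $H$ and $1/\varepsilon$ be given in unary. For learning arms, it is PSPACE-hard to distinguish $\nu=1/2$ from $\nu\le1/2-\varepsilon$.*

**PROOF:** Every language in PSPACE has a polynomial-time interactive proof with public coins, perfect completeness, and soundness error at most $1/2$ (Shamir [18]; see also [1, Chap. 8]). This is a machine as in Section 3.1 with $m$ and $q$ polynomial. It has $p_{\rm acc}=1$ on members of the language and $p_{\rm acc}\le1/2$ on nonmembers.

Take $H=4\bar t$. Then $(\delta\sigma)^{\bar t}\ge\delta^{2\bar t}\ge1/2$, and

$$\theta=\frac{\delta^{2\ell+1}}{5376\,\ell H^3}\ge\frac1{10752\,\ell H^3}.$$

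By Proposition 4, members give $\nu=1/2$ and nonmembers give $\nu\le1/2-\theta/(16H)$. It suffices to take $1/\varepsilon=2\cdot10^5\ell H^4$. ■

## 4. APPROXIMATION

The hard arms store information in the fine timing of pulls. We now show that fine timing has little value for any arm, whether or not it is a learning arm.

Fix an integer $b$ with $1\le b\le L$, and let $k=\lfloor L/b\rfloor$. A *batch policy* chooses batch sizes $d_0,d_1,\ldots\in\{0,\ldots,b\}$, where $d_j$ may depend only on the responses to batches $0,\ldots,j-k$ and on independent randomization.

**PROPOSITION 5:** *(i) For any policy, the numbers of pulls in the periods $jb,\ldots,jb+b-1$, for $j\ge0$, define a batch policy.*

*(ii) Any batch policy can be executed by giving the batches successive slots of at least $b$ periods each and inserting $2(b-1)$ idle periods after every $k$th slot.*

**PROOF:** (i) Decisions through period $jb+b-1$ use only responses to pulls made by period $jb+b-1-L\le(j-k)b+b-1$.

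(ii) The first period of slot $j$ follows the last period of slot $j-k$ by at least $(k-1)b+2(b-1)+1=kb+b-1\ge L$ periods. ■

### 4.1. Index Computation

**THEOREM 3:** *For any finite arm with rewards in $[0,1]$, any delay $\ell\ge1$, and any rational $\delta,\varepsilon\in(0,1)$, one can compute a policy and its ratio $A/W$ with*

$$\nu-\varepsilon\le A/W\le\nu$$

*in time $(\ell+1)^{O(1/\varepsilon)}I^{O(1)}$.*

**PROOF:** See Appendix A. ■

The discount factor enters the running time only through its number of digits. Because $W$ may be much smaller than $H$, the proof has to control errors relative to the work of the optimal policy. By Theorem 2, a running time polynomial in both $I$ and $1/\varepsilon$ would imply P = PSPACE.

### 4.2. Suboptimality Gap with Many Pulls per Period

Consider the full problem of [4]. There are $S$ independent arms, not necessarily identical, with a common delay and empty pipelines. At most $N$ distinct arms may be pulled in each period. Let $J^*\le NH$ be the optimal discounted reward. The simulations in [4] suggest that the gap per pull can be made to vanish as $N$ grows. The following theorem gives a policy for which it provably does.

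**THEOREM 4:** *Let the arms be finite with rewards in $[0,1]$, and let $N\ge2$ and $\varepsilon\in(0,1)$. In time $2^{O(\varepsilon^{-1}\log^2(2/\varepsilon))}(I+H)^{O(1)}$, one can compute a feasible randomized policy whose value $J$ satisfies*

$$\frac{J^*-J}{NH}\le\varepsilon+\sqrt{\frac{2\ln N}{N}}+\frac3{N-1}.$$

**PROOF:** See Appendix B. ■

The policy comes from a linear program and does not require indexability. It is not the index policy of [4], about whose asymptotic optimality we make no claim.

## 5. CONCLUSION

A constant response delay moves the one-armed Markov bandit from polynomial time to EXPTIME-completeness. In the worst case, dynamic programming over all pipelines is optimal up to the constant in the exponent, and no efficiently computable formula gives the index exactly. At any fixed accuracy, however, the index of an arm with an empty pipeline can be computed in polynomial time.

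Several questions remain. The signals of our hard arms are not identically distributed given the unknown mean, so the complexity of the Beta-Bernoulli case is open. Theorem 3 does not cover states with pending pulls. Finally, the exact dependence of the running time on $1/\varepsilon$ is not determined by Theorems 2 and 3.

## APPENDIX A. Approximation of the Index

Both appendices use the *grid* $a_0=0$, $a_{i+1}=\lfloor(1+\eta)(a_i+1)\rfloor$, for a parameter $\eta\in(0,1)$. Rounding a positive integer up to the grid multiplies it by at most $1+\eta$. Since $a_{i+1}+1>(1+\eta)(a_i+1)$, the interval $[0,x]$ contains $O(\eta^{-1}\log(2+x))$ grid points.

We first show that an optimal policy does not postpone much of its work.

**PROPOSITION A.1:** *There is a deterministic policy with $T_0=0$ and $A=\nu W$ such that*

$$E\sum_{t\ge s}\delta^tu_t\le L\delta^sW\quad(s\ge0),\qquad E\sum_{n:T_n<\infty}T_n\delta^{T_n}\le(1+\ln L)HW.$$

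**PROOF:** Take a stationary deterministic optimal policy for $\lambda=\nu$ that pulls in the initial state. If it ever idles with an empty pipeline, it idles forever. Consecutive pulls are therefore at most $L$ periods apart.

Let $\tau\le\infty$ be the supremum of its pull times. Then $\sum_{t\le\tau}\delta^t\le L\sum_n\delta^{T_n}$, and so

$$E\sum_{t\ge s}\delta^tu_t\le\sum_{t\ge s}\delta^t\Pr(\tau\ge t)\le\delta^s\sum_{t\ge0}\delta^t\Pr(\tau\ge t)\le L\delta^sW.$$

The left side is also at most $W$. Summing over $s\ge1$ bounds the second quantity by

$$W\int_0^\infty\min\{1,Le^{-s/H}\}\,ds=(1+\ln L)HW.\qquad■$$

**PROOF OF THEOREM 3:** Let $\eta=\varepsilon/18$, and choose an integer $K$ between $(1+2\ln L)/\eta$ and twice that number. Unprimed quantities refer to the policy of Proposition A.1. For any other policy run on the same chain, $|R-\nu|\le1$ implies

$$A'-\nu W'\ge-E\sum_n\big|\delta^{T_n'}-\delta^{T_n}\big|. \tag{A.1}$$

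We also use the following standard fact. In a finite discounted decision process whose first action must be a pull, $A$ and $W\ge1$ are linear in the discounted state-action frequencies. Their ratio can therefore be maximized by one linear program [6].

*Case 1: $L\le K$.* There are $|\mathcal X|2^\ell=|\mathcal X|L^{O(1/\varepsilon)}$ augmented states, and we compute $\nu$ exactly.

*Case 2: $L>K$ and $\delta^L\le L^{-2}$.* Delete all pulls from period $L$ on. By Proposition A.1, this removes work at most $W/L\le\eta W$. By (A.1), the remaining policy has ratio at least $\nu-\eta/(1-\eta)\ge\nu-\varepsilon$.

This policy uses no responses, so its pull times are constants. Since $\delta^{T_n-n}$ is nonincreasing, its pair $(A',W')$ is a nonnegative combination of the pairs of the policies that pull in periods $0,\ldots,j-1$ and then stop, for $1\le j\le L$. The best of these $L$ policies suffices.

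*Case 3: $L>K$ and $\delta^L>L^{-2}$.* Let $b=\lfloor L/K\rfloor$ and $k=\lfloor L/b\rfloor$. Then

$$K\le k\le2K,\qquad b(1-\delta)\le b\ln(1/\delta)\le\eta .$$

Let $\bar a$ be the first grid point that is at least $b/\eta$. Since $1/\eta<L$, we have $\bar a=O(L^2)$.

Call a batch policy *coarse* if $d_0>0$ and every batch is empty, has size $b$, or brings the cumulative number of pulls to a grid point not exceeding $\bar a$. We execute it by Proposition 5(ii), with slots of exactly $b$ periods and the pulls at the start of each slot.

*A good coarse policy exists.* Let $c_j=d_0+\cdots+d_j$ be the cumulative counts of the batch policy obtained from the optimal policy by Proposition 5(i). Define counts $c_j'$, starting from $c'_{-1}=0$, by the first of the following instructions that applies.

- If $c'_{j-1}\ge c_j$, take an empty batch.
- If $c_j\le\bar a$ and its upward rounding to the grid is at most $c'_{j-1}+b$, move to that grid point.
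- Take a batch of size $b$.

By induction, $c_j\le c_j'\le(1+\eta)c_j$. For the last instruction, the lower bound follows from $c_j\le c_{j-1}+b$. The upper bound holds because either $c_j'$ is below the rounding of $c_j$, or $c_j>b/\eta$ and $c_j'<c_j+b$.

The new policy is never behind the old one, so it has the responses needed to compute $c_j$. It is therefore a coarse batch policy. Its work satisfies

$$W'\le(1-\delta^b)E\sum_j\delta^{jb}c_j'\le(1+\eta)E\sum_j\delta^{jb}d_j\le(1+\eta)e^\eta W\le(1+3\eta)W.$$

Each original pull is made in the same batch or an earlier one, and slot $j$ starts by period $(1+2/k)jb$. Hence $T_n'\le(1+2/K)T_n+b$. Proposition A.1 gives

$$E\sum_n\big(\delta^{T_n}-\delta^{T_n'}\big)^+\le(1-\delta)E\sum_{n:T_n<\infty}\delta^{T_n}\Big(\frac{2T_n}K+b\Big)\le3\eta W.$$

It follows that $W'\ge(1-3\eta)W\ge W/2$ and

$$E\sum_n\big|\delta^{T_n'}-\delta^{T_n}\big|\le(W'-W)+6\eta W\le9\eta W.$$

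By (A.1), $A'/W'\ge\nu-18\eta=\nu-\varepsilon$.

*The best coarse policy can be computed.* When a coarse policy chooses batch $j$, a sufficient state consists of the last usable state $X_{c'_{j-k}}$, the residue of $j$ modulo $k$, the number $\min\{c'_{j-k},\bar a\}$, and the $k-1$ pending batches. Batches with negative subscripts are empty.

Each pending batch is of one of three types, and the grid points reached by nonempty batches are strictly increasing. Given the other components, the list of pending batches is thus determined by its types and a subset of the grid points in $[0,\bar a]$. The number of states is at most

$$|\mathcal X|\,k\,(\bar a+1)\,3^k\,2^{O(\eta^{-1}\log L)}=|\mathcal X|\,L^{O(1/\varepsilon)}.$$

The rewards, transition probabilities, and stage discount factors involve powers of $P$ and $\delta$ with exponents $O(L)$. The linear program can therefore be built and solved within the stated time. ■

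## APPENDIX B. The Policy for Many Arms

**PROOF OF THEOREM 4:** Let

$$1/\eta=\lceil10/\varepsilon\rceil,\qquad b=\max\{1,\lfloor\eta\min(L,H)\rfloor\},\qquad k=\lfloor L/b\rfloor,\qquad F=\lceil H\ln(1/\eta)/b\rceil .$$

Then $\delta^{Fb}\le\eta$ and $b-1\le\eta H$. Also $(b-1)/k\le\eta b$, because $k\ge1/\eta$ whenever $b>1$. Since $b\ge\eta\min(L,H)/2$, the number $k'=\min(k,F)$ is $O(\eta^{-1}\log(1/\eta))$. Let $\mathcal D$ consist of $b$ and the grid points in $[0,b]$.

*Step 1: A relaxation.* For each arm $s$, choose a randomized batch policy with $F$ batches and sizes $d_{s,j}\in\mathcal D$. Let $Y_{s,j}$ be the undiscounted reward of batch $j$ of arm $s$. Consider the problem

$$U^*=\max\ \sum_s\sum_{j<F}\delta^{jb}E[Y_{s,j}]\qquad\text{s.t.}\qquad\sum_sE[d_{s,j}]\le(1+\eta)Nb\quad(j<F).$$

This is a linear program in state-action frequencies, with at most $F|\mathcal X_s||\mathcal D|^{k'}$ states for arm $s$. We have $|\mathcal D|=O(\eta^{-1}(1+\ln b))$ and $(1+\ln b)^{k'}\le k'!\,eb$. Thus $|\mathcal D|^{k'}\le2^{O(\eta^{-1}\log^2(1/\eta))}b$, which gives the running time.

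*Step 2: $U^*\ge J^*-\eta NH$.* Apply Proposition 5(i) to each arm under an optimal joint policy, treating the chains of the other arms as independent randomization. The batches with subscript $j$ have total size at most $Nb$.

Modify each batch policy as follows. If the modified cumulative count already covers the original count through batch $j$, take an empty batch. Otherwise round the shortfall up to $\mathcal D$. The shortfall is at most the original batch size, so each batch grows by a factor of at most $1+\eta$. The constraints therefore hold.

Every original pull made before period $Fb$ occurs in the same batch or an earlier one, and rewards are nonnegative. The original pulls from period $Fb$ on are worth at most $\eta NH$. This proves the claim.

*Step 3: Execution.* Let $\gamma=\sqrt{2\ln N/N}<1$. Keep each arm independently with probability $(1-\gamma)/(1+\eta)$. Each kept arm follows its policy from Step 1, using only its own responses and randomization. With batch $j$ discounted by $\delta^{jb}$, the expected reward is

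$$\frac{1-\gamma}{1+\eta}U^*\ge J^*-(\gamma+2\eta)NH. \tag{B.1}$$

Let $B_j$ be the total size of the kept batches with subscript $j$. Let $o_j$ be the number of integers $i\ge1$ with $B_j>iNb$. Give these batches a common slot of $b(1+o_j)$ periods, and insert idle periods as in Proposition 5(ii).

List the pulls arm by arm and assign them cyclically to the periods of the slot, as in the wrap-around rule of McNaughton [15]. No arm is pulled twice in a period, because each batch has size at most $b$. No period has more than $N$ pulls, because $B_j\le Nb(1+o_j)$. The policy is thus feasible.

*Step 4: The cost of lateness.* The variable $B_j/b$ is a sum of independent variables in $[0,1]$, with mean at most $(1-\gamma)N$. Markov's inequality applied to $(1+\gamma)^{B_j/b}$ gives, for $i\ge1$,

$$\Pr(B_j>iNb)\le\exp\big(\gamma(1-\gamma)N-iN\ln(1+\gamma)\big)\le e^{-iN\gamma^2/2}=N^{-i}.$$

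Hence $E[o_j]\le\zeta$, where $\zeta=1/(N-1)$.

Every pull of batch $j$ is made by period $jb+\Delta_j$, where

$$\Delta_j=b-1+2\eta jb+b\sum_{i\le j}o_i .$$

Lateness reduces the reward in (B.1) by at most

$$\sum_j\delta^{jb}E\big[B_j\min\{1,\Delta_j/H\}\big]\le N\sum_jb\,\delta^{jb}\Big(\frac{E[\Delta_j]}H+\zeta\Big).$$

Put $\bar H=b/(1-\delta^b)$, so that $\bar H\le H+b-1\le(1+\eta)H$. We have $\sum_{j\ge0}b\delta^{jb}=\bar H$ and $\sum_{j\ge0}(j+1)b^2\delta^{jb}=\bar H^2$. As $\eta\le1/10$, the reduction is at most

$$N\Big[\eta\bar H+(2\eta+\zeta)\frac{\bar H^2}H+\zeta\bar H\Big]\le(4\eta+3\zeta)NH.$$

Combining this with (B.1) gives $J^*-J\le(6\eta+\gamma+3\zeta)NH$. Since $6\eta\le\varepsilon$, the theorem follows. ■
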